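# Choosing the Clustering Objective in Trials with Cross-Cluster Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusters for a spatial trial can be built by minimizing the sum of distances to cluster centers, raised to a power $z$. We ask which power is right when population density is arbitrary. Suppose outcomes are bounded and interference from beyond distance $r$ is at most $r^{-\gamma}$, with $\gamma$ known. The answer is $z=\gamma$. For every finite set of locations in a space of bounded dimension, local search with this power, followed by a step that splits elongated clusters, yields a trial whose worst-case error for the overall effect is within a constant of the best attainable by any design and estimator. Both ingredients are needed. For the global treatment effect in $\mathbb R^d$, any other power can turn a minimax error $\varepsilon$ into $\varepsilon^{1-\alpha}$, up to logarithms, whatever the number of clusters and the estimator. We determine the exponent $\alpha$ exactly. In the plane, omitting the splitting step can cost a polynomial factor even when $z=\gamma$.

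## 1 Introduction

A cluster-randomized trial (CRT) on a scattered population has to draw its own clusters. Leung (2025) studies this problem when interference crosses cluster boundaries and decays like $r^{-\gamma}$ with distance $r$. He draws clusters by $k$-medoids, which minimizes the sum of distances from units to their centers. He then estimates effects from units whose neighborhoods lie in a single arm. His guarantees require roughly uniform density. For regions that mix towns and countryside, he suggests first dividing the region into homogeneous parts.

One could equally sum squared distances, as $k$-means does, or any power $z>0$. Under uniform density this choice does not affect the rate of convergence. Under uneven density it determines how clusters are shared between crowded and empty areas. This paper asks which power suits a trial.

**Example 1** (Smoothly varying density). The following heuristic suggests an answer. Let $f$ be the number of units per unit volume in $\mathbb R^d$, and let $R$ be the local cluster radius. The worst-case bias is of order $n^{-1}\int fR^{-\gamma}$, and the variance is of order $n^{-2}\int f^2R^d$. The best trade-off makes $fR^{d+\gamma}$ constant across space. Clustering with power $z$ trades $\int fR^z$ against the number of clusters $\int R^{-d}$, which makes $fR^{d+z}$ constant. The two rules agree when $z=\gamma$.

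We first prove that this match survives without any assumption on density. For every configuration of units in a space of bounded dimension, any local optimum with power $\gamma$ and an explicit price per cluster gives a minimax design for the overall effect, up to constants, once elongated clusters are split. The comparison is with all designs and all estimators on that same configuration. The algorithm selects the number of clusters itself and needs no preliminary division of the region.

We then find the price of any other power. With suitable tuning, the error is always at most of order $\varepsilon^{1-\alpha}$, where $\varepsilon$ is the minimax error and $\alpha$ is an explicit function of $(z,\gamma,d)$. For the global treatment effect in $\mathbb R^d$, there are configurations on which no tuning and no estimator does better, up to logarithms. Ordinary $k$-medoids in the plane with $\gamma=3$ has $\alpha=1/6$. Finally, we show by a planar example that the splitting step cannot be dropped in general.

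The closest work is Leung (2022, 2025) and Faridani and Niehaus (2026), who obtain the rate $n^{-\gamma/(2\gamma+d)}$ with clusters of a common radius. Faridani and Niehaus prove optimality among linear estimators, for minimally separated units in a region of volume $O(n)$. Our benchmark combines their device of focal units with Le Cam's method. Kandiros, Harshaw and Sävje (2026) use that method to bound the minimax risk on a given network under exact neighborhood interference. Viviano et al. (2023) choose network clusters by optimizing a worst-case error criterion directly. None of these papers compares distance-based clustering objectives.

The clustering half of Example 1 is classical in quantization theory (Zador, 1982; Graf and Luschgy, 2000). Regularity of individual cells is known for regular densities (Gruber, 2004). Cao et al. (2024) prove it for $k$-medoids by an exchange argument, which Leung (2025) extends. For arbitrary configurations, guarantees for local search concern the value of the objective (e.g. Friggstad, Rezapour and Salavatipour, 2016), whereas a trial needs control of the cells. We obtain such control using a variant of the radii of Mettu and Plaxton (2003). The splitting step and its inductive analysis are adapted from Ruppert's (1995) mesh refinement.

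Section 2 sets up the model and the design, and Section 3 defines the estimator. Section 4 states the results, and Section 5 concludes. Proofs are in the appendix.

We write $a\precsim b$ if $a\le Cb$ for a constant $C$ depending only on the parameters $(A,d,\gamma,z,q,p_0,p_1)$ introduced below. We write $a\sim b$ if both $a\precsim b$ and $b\precsim a$. Constants never depend on $n$ or on the locations.

## 2 Setup

Let $\mathcal N$ be a set of $n\ge2$ units, identified with distinct points of a metric space with metric $\rho$. Let $\mathcal N(i,r)=\{j\in\mathcal N:\rho(i,j)\le r\}$. Unit $i$ has a nonrandom potential outcome $Y_i(\mathbf a)$ for each $\mathbf a\in\{0,1\}^n$. The trial draws assignments $\mathbf D$ and observes $Y_i=Y_i(\mathbf D)$.

### 2.1 Spatial Interference

**Assumption 1** (Dimension). *There are $A\ge1$ and $d>0$ such that, for all $i$ and $R\ge r>0$, any subset of $\mathcal N(i,R)$ with pairwise distances at least $r$ has at most $A(R/r)^d$ elements.*

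Every finite subset of $\mathbb R^d$ satisfies this with $A=3^d$, so it places no restriction on density.

**Assumption 2** (Interference). *Outcomes lie in $[0,1]$. For a known $\gamma>0$ and all $i$ and $r>0$, we have $|Y_i(\mathbf a)-Y_i(\mathbf a')|\le r^{-\gamma}$ whenever $\mathbf a$ and $\mathbf a'$ agree on $\mathcal N(i,r)$.*

Let $\mathcal Y$ be the class of such potential outcomes. This is the model of Leung (2025) with its constants normalized, except that we do not require $\gamma>d$.

### 2.2 Design

A nonempty set of medoids $M\subseteq\mathcal N$ defines clusters $\{C_m\}_{m\in M}$. Each unit $i$ joins its nearest medoid $m(i)$, with ties broken by a fixed rule.

**Assumption 3** (Assignment Mechanism). *Fix $q\in(0,1)$ and $0\le p_0<p_1\le1$. Cluster labels $W_m$ are i.i.d. Bernoulli$(q)$. Given the labels, the $D_i$ are independent, and $D_i$ is Bernoulli$(p_t)$ when $W_{m(i)}=t$.*

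For $z>0$, let $\mathrm{cost}_z(M)=\sum_i\rho(i,M)^z$. Call $M$ **$(z,\lambda)$-stable**, for $\lambda>0$, if:

- adding one medoid never lowers the cost by more than $2\lambda$; and
- when $|M|\ge2$, deleting one medoid always raises the cost by at least $\lambda/2$.

Every local minimum of $\mathrm{cost}_z(M)+\lambda|M|$ under additions and deletions is stable. Every output of the usual swap algorithm for $k$-medoids with power $z$, for any $k$, is stable for some $\lambda$ (Lemma SA.1).

Stable sets are easy to compute. Start from $M=\mathcal N$ and make any move that violates the definition. Each such move lowers $\mathrm{cost}_z(M)+\lambda|M|$ by at least $\lambda/2$, from an initial value of $\lambda n$. The search therefore ends within $2n$ moves.

Let $\Delta_m$ be the distance from $m$ to the nearest other medoid, with $\Delta_m=\infty$ if there is none. Call $M$ **$\kappa$-globular** if $\rho(i,m(i))\le\kappa\Delta_{m(i)}$ for all $i$. The following step splits elongated clusters.

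**Refinement.** While some unit $i$ has $\rho(i,m(i))>2\Delta_{m(i)}$, add one such unit to $M$ and recompute the clusters.

This stops within $n$ steps at a 2-globular set.

### 2.3 Causal Estimand

Let $\mathbf E_p^*$ denote expectation when all units are treated independently with probability $p$. The *overall effect* is
$$\theta^*=\frac1n\sum_i\big(\mathbf E^*_{p_1}[Y_i(\mathbf D)]-\mathbf E^*_{p_0}[Y_i(\mathbf D)]\big).$$
When $(p_0,p_1)=(0,1)$, it is the *global treatment effect*.

The risk of a design and an estimator $\tilde\theta$ is $\sup_{\mathcal Y}\mathbf E[(\tilde\theta-\theta^*)^2]^{1/2}$. Let $\mathcal R^*$ be its infimum over all distributions of $\mathbf D$ and all estimators. Let $\mathcal R(M)$ be its infimum over all estimators when the design is the CRT on the clusters of $M$.

## 3 Estimator

We use Leung's well-surrounded estimator with a local radius $h_i=\Delta_{m(i)}/4$. Let $T_{ti}$ indicate that every cluster meeting $\mathcal N(i,h_i)$ has label $t$. If $\phi_i$ clusters meet this ball, the propensity scores are $\pi_{1i}=q^{\phi_i}$ and $\pi_{0i}=(1-q)^{\phi_i}$. With $0/0=0$, define
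$$\hat\theta=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_t=\frac{\sum_iT_{ti}Y_i/\pi_{ti}}{\sum_iT_{ti}/\pi_{ti}}.$$

## 4 Optimal Design

Define the local radius
$$r_i(z,\lambda)=\min\{r>0:\ |\mathcal N(i,r)|\,r^z\ge\lambda\}.$$
If $\rho_{il}$ is the $l$th smallest distance from $i$, with $\rho_{i1}=0$, then $r_i(z,\lambda)=\min_l\max\{\rho_{il},(\lambda/l)^{1/z}\}$. Hence
$$F(\lambda)=\sum_ir_i(\gamma,\lambda)^{-\gamma}$$
is continuous and nonincreasing, and it diverges as $\lambda\downarrow0$. Let $\lambda^*$ be the unique solution of $F(\lambda)=\lambda$, and put $\varepsilon=\lambda^*/n$. Both can be computed from the locations before the trial.

**Theorem 1** (Matching Power). *Under Assumptions 1–3, run the CRT on a refinement of any $(\gamma,\lambda^*)$-stable set. Then*
$$\sup_{\mathcal Y}\mathbf E[(\hat\theta-\theta^*)^2]^{1/2}\ \sim\ \mathcal R^*\ \sim\ \varepsilon .$$
*If also $|\mathcal N(i,2r)|\le B|\mathcal N(i,r)|$ for all $i$ and $r>0$, the same holds without refinement, with constants depending additionally on $B$.*

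Under Leung's uniform-density condition with density $\xi$, the radii $r_i(\gamma,\lambda^*)$ are all of order $(n/\xi)^{1/(2\gamma+d)}$. Then $\varepsilon$ is his rate $(n/\xi)^{-\gamma/(2\gamma+d)}$, and refinement is unnecessary. In that case any power $z$ can be tuned to give radii of this order, so the choice of power is invisible.

For the general case, define
$$\alpha=\begin{cases}\dfrac{d(\gamma-z)}{\gamma(3d+2z)}&\text{if } z<\gamma,\\[2.2ex] \dfrac{d(z-\gamma)}{\gamma d+2z(\gamma+d)}&\text{if } z>\gamma.\end{cases}$$

**Theorem 2** (Other Powers). *Let $z\ne\gamma$.*

*(a) Under Assumptions 1–3, there is a $\lambda$, given explicitly in the proof, such that $\hat\theta$ has risk $\precsim\varepsilon^{1-\alpha}$ on a refinement of any $(z,\lambda)$-stable set.*

*(b) Let $d$ be a positive integer and $(p_0,p_1)=(0,1)$. For every sufficiently small $\varepsilon_0>0$, there is a configuration in $\mathbb R^d$ with $n\sim\varepsilon_0^{-3}$ and $\mathcal R^*\sim\varepsilon_0$ that has the following property. For every $\lambda>0$, if $M$ is a $(z,\lambda)$-stable set or a refinement of one, then*
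$$\mathcal R(M)\succsim\varepsilon_0^{1-\alpha}\,(\log(1/\varepsilon_0))^{-d(1+z)/(2d+2z)}.$$

Part (b) covers every number of clusters, every local or global optimum, and every estimator. The loss therefore cannot be repaired at the analysis stage. For $d=2$ and $\gamma=3$, the exponent is $1/6$ for distances and $1/15$ for squared distances.

The configuration consists of compact towns and a lattice of villages. With the wrong power, every $\lambda$ either fragments the towns, which causes bias, or merges too many villages, which causes variance. This does not contradict Leung's results, which assume uniform density, and it does not apply to his suggestion of dividing the region beforehand.

**Theorem 3** (Refinement). *Let $(p_0,p_1)=(0,1)$. There are configurations in $\mathbb R^2$ with $\mathcal R^*$ arbitrarily small on which every unrefined $(\gamma,\lambda)$-stable set $M$, for every $\lambda>0$, satisfies*
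$$\mathcal R(M)\succsim(\mathcal R^*)^{1-1/(5+\gamma)}.$$

The obstacle is a hamlet surrounded by a ring of large settlements. It is too small to earn a medoid, so nearest-medoid assignment divides it among many clusters. We do not claim that the exponent in Theorem 3 is sharp.

## 5 Conclusion

When density is uneven, a trial should cluster on distance raised to the decay exponent of interference, charge $\lambda^*$ per cluster, and split elongated clusters. The result is an ordinary CRT, with fixed clusters and independent labels, that is minimax up to constants on every configuration of bounded dimension. At the value $\gamma=2$ that Leung suggests as a conservative default in the plane, the objective is squared distance.

Our results concern the overall effect and take $\gamma$ as given. We have not optimized the constants or developed standard errors for clusters of very unequal size.

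# Supplementary Appendix

## SA.1 Auxiliary Lemmas

Write $r_i=r_i(z,\lambda)$, $s_i=r_i(\gamma,\lambda^*)$ and $K=1+3^{1/z}$. The definition of $r_i$ gives
$$|\{j:\rho(i,j)<r_i\}|\le\lambda r_i^{-z}\le|\mathcal N(i,r_i)|,\qquad |r_i-r_j|\le\rho(i,j).\tag{1}$$
The first inequality follows by letting $r\uparrow r_i$, and it implies $\lambda r_i^{-z}\ge1$. The last follows from $\mathcal N(i,r)\subseteq\mathcal N(j,r+\rho(i,j))$. The first five lemmas maintain Assumptions 1–3.

**Lemma SA.1** (Swaps). *If no exchange of one medoid for one non-medoid lowers $\mathrm{cost}_z(M)$, then $M$ is $(z,\lambda)$-stable for some $\lambda>0$.*

**Lemma SA.2** (Counting). *Fix a unit $o$ and $s>0$.*

*(a) For $R\ge s$, $\ |\{j\in\mathcal N(o,R):r_j\ge s\}|\le A(R/s)^d\lambda s^{-z}$.*

*(b) If $K'\ge1$ and $\rho(j,o)\le K'r_j$ for all $j\in S$, then $|\{j\in S:r_j\ge s\}|\precsim (K')^d\lambda s^{-z}$.*

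**Lemma SA.3** (Covering and Separation). *Let $M$ be a $(z,\lambda)$-stable set or a refinement of one. Then (a) $\rho(i,M)\le Kr_i$ for all $i$, and (b) $\Delta_m\succsim r_m$ for all $m\in M$.*

**Lemma SA.4** (Risk). *If $M$ is $\kappa$-globular with $\kappa\ge1$, then, with a constant depending also on $\kappa$,*
$$\sup_{\mathcal Y}\mathbf E[(\hat\theta-\theta^*)^2]^{1/2}\precsim\frac1n\sum_i\min\{1,\Delta_{m(i)}^{-\gamma}\}+\frac1n\Big(\sum_m|C_m|^2\Big)^{1/2}.$$

**Lemma SA.5** (Benchmark). *$\mathcal R^*\succsim\varepsilon$.*

**Lemma SA.6** (Bad Partitions). *Let $(p_0,p_1)=(0,1)$.*

*(a) Suppose disjoint sets $S_1,\dots,S_G$ each have diameter at most $\tau$, where $\tau\ge1$, and each meet at least $J$ clusters. If $Gq^J\le1/2$, then $\mathcal R(M)\succsim n^{-1}\tau^{-\gamma}\sum_g|S_g|$.*

*(b) For every $M$, $\ \mathcal R(M)\succsim n^{-1}(\sum_m|C_m|^2)^{1/2}$.*

## SA.2 Proofs

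We repeatedly use the following inequality, valid for any $S\subseteq\mathcal N$:
$$|S|^2\le2\sum_{i\in S}|\{j\in S:s_j\ge s_i\}|.\tag{2}$$

### SA.2.1 Theorem 1

Take $(z,\lambda)=(\gamma,\lambda^*)$, so that $r_i=s_i$. The refined set is 2-globular. By Lemmas SA.4 and SA.5, it suffices to bound the two terms of Lemma SA.4 by a constant times $\varepsilon$.

**Bias.** For $i\in C_m$, (1) and Lemma SA.3(b) give
$$r_i\le r_m+\rho(i,m)\precsim\Delta_m.\tag{3}$$
Hence $\sum_i\Delta_{m(i)}^{-\gamma}\precsim\sum_is_i^{-\gamma}=\lambda^*$.

**Variance.** By Lemma SA.3(a), Lemma SA.2(b) applies to $S=C_m$ with $o=m$. Together with (2), this gives
$$\sum_m|C_m|^2\precsim\sum_i\lambda^*s_i^{-\gamma}=(\lambda^*)^2.$$

**No refinement.** Suppose the condition involving $B$ holds and $M$ is stable. Let $i\in C_m$ with $r_m\le r_i$. Then $\mathcal N(m,r_m)\subseteq\mathcal N(i,(K+1)r_i)$. For a constant $B'\ge1$ depending on $B$ and $K$, (1) gives
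$$\lambda r_m^{-z}\le B'|\mathcal N(i,r_i/2)|\le B'\lambda r_i^{-z}.$$
Thus $r_i\le(B')^{1/z}r_m$ for every $i\in C_m$. By Lemma SA.3, $\rho(i,m)$ is then at most a constant times $\Delta_m$. So $M$ is already $\kappa$-globular for a constant $\kappa$, and the preceding bounds apply. ∎

### SA.2.2 Theorem 2

Let $\zeta=z/\gamma$ and $\beta=d/(d+z)$. The definition of $\alpha$ says that $x=\varepsilon^{-\alpha}$ satisfies
$$\varepsilon^{\zeta-1}=x^{1+2/\beta}\ \text{ if }\zeta<1,\qquad \varepsilon^{1-\zeta}=x^{2/\beta+2\zeta-1}\ \text{ if }\zeta>1.\tag{4}$$

#### Part (a)

The claim is trivial if $\varepsilon\ge1$, so suppose $\varepsilon<1$. Take $\lambda=y\lambda^*$, where $y=1/x$ if $\zeta<1$ and $y=x^{2/\beta+\zeta-1}$ if $\zeta>1$. Put $v_i=s_i^{-\gamma}$, so that $\sum_iv_i=\lambda^*=n\varepsilon$. We show that both terms in Lemma SA.4 are $\precsim x\varepsilon$.

**Bias.** For $r<s_i$, (1) gives $|\mathcal N(i,r)|\le\lambda^*v_i$. Therefore $r_i\ge\min\{s_i,(y/v_i)^{1/z}\}$. Inequality (3) holds for every $(z,\lambda)$, so
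$$\min\{1,\Delta_{m(i)}^{-\gamma}\}\precsim v_i+\min\{1,(v_i/y)^{1/\zeta}\}.$$
If $\zeta<1$, the last term is at most $v_i/y$, which sums to $x\lambda^*$. If $\zeta>1$, Jensen's inequality bounds its sum by $n(\varepsilon/y)^{1/\zeta}$, which equals $x\lambda^*$ by (4).

**Variance.** Fix $i\in C_m$ and $u\ge1$. By Lemma SA.3(a), each $j\in C_m$ either has $r_j\ge us_i$ or lies in $\mathcal N(m,Kus_i)$. Apply Lemma SA.2(b) with $(z,\lambda)$ to the first group, and Lemma SA.2(a) with $(\gamma,\lambda^*)$ to the second. This gives
$$|\{j\in C_m:s_j\ge s_i\}|\precsim\lambda^*v_i\big(yv_i^{\zeta-1}u^{-z}+u^d\big).$$
Choosing $u=\max\{1,(yv_i^{\zeta-1})^{1/(d+z)}\}$ yields
$$|\{j\in C_m:s_j\ge s_i\}|\precsim\lambda^*v_i\big(1+(yv_i^{\zeta-1})^\beta\big).\tag{5}$$

If $\zeta<1$, the function $v\mapsto v^{1-(1-\zeta)\beta}$ is concave. By (2), (5), Jensen's inequality and (4),
$$\sum_m|C_m|^2\precsim(\lambda^*)^2\big(1+(y\varepsilon^{\zeta-1})^\beta\big)=(\lambda^*)^2(1+x^2).$$

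If $\zeta>1$, at most $x\lambda^*$ units have $v_i>1/x$. Let $C_m'$ be $C_m$ with these units removed. Then $\sum_m|C_m|^2\le2(x\lambda^*)^2+2\sum_m|C_m'|^2$. On $C'_m$ we have $yv_i^{\zeta-1}\le x^{2/\beta}$, so (2) and (5) give $\sum_m|C'_m|^2\precsim(x\lambda^*)^2$.

#### Part (b)

We first describe two building blocks, which are also used for Theorem 3. They depend on numbers $L,x\ge1$ and an integer $J\ge4$.

A *site of size* $\mu\ge1$ is a set of $\lceil\mu\rceil$ units within distance $\eta$ of a given point. We take $\eta$ sufficiently small relative to all other lengths. We place separate pieces far enough apart that none of the balls of specified radius used below meets two of them. Throughout, $M$ is a $(z,\lambda)$-stable set or a refinement of one.

**Step 1: Towns.** For $\tau\ge1$, take $G=\lceil x^2\tau^{2\gamma}\rceil$ separate towns. Each town is a row of $J$ sites with spacing $\tau/J$ and size $\mu=L/(x\tau^\gamma J)$, assumed to be at least one. A town has diameter at most $\tau$ and between $J\mu$ and $2J\mu$ units. Its units therefore have $r_i(\gamma,L)\sim\tau x^{1/\gamma}$. The towns contain $\sim Lx\tau^\gamma$ units in total and contribute $\sim L$ to $F(L)$.

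Let
$$\lambda_0=\mu\Big(\frac{\tau}{2KJ}\Big)^z=\frac{L\tau^{z-\gamma}}{(2K)^z\,xJ^{1+z}}.$$
If $\lambda\le\lambda_0$, every town unit has $r_i\le\tau/(2KJ)$. By Lemma SA.3(a), its medoid is within $\tau/(2J)$ and hence in its own site. Each town thus meets at least $J$ clusters. Provided $Gq^J\le1/2$, Lemma SA.6(a) gives
$$\lambda\le\lambda_0\quad\Longrightarrow\quad\mathcal R(M)\succsim xL/n.\tag{6}$$

**Step 2: Villages.** For $\sigma\ge1$, take a cubic lattice of $\ell^d$ sites, where $\ell=\lceil\sigma^{2\gamma/d}\rceil$. The sites have spacing $\sigma$ and size $\nu=L\sigma^{-\gamma}$, assumed to be at least one. The lattice has $\sim L\sigma^\gamma$ units, each with $r_i(\gamma,L)\sim\sigma$, so it contributes $\sim L$ to $F(L)$. Place it last, at a sufficiently large distance $H$ from all other units. We claim that, for $1\le u\le\ell$,
$$\lambda\ge\nu\sigma^zu^{d+z}\quad\Longrightarrow\quad\mathcal R(M)\succsim u^{d/2}L/n.\tag{7}$$

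A ball of radius $u\sigma$ about a lattice unit contains $\precsim\nu u^d$ units. So the hypothesis of (7) implies $r_i\succsim u\sigma$ on the lattice. By Lemma SA.3(b) and Assumption 1, the lattice contains $\precsim(\ell/u)^d$ medoids. If it contains at least one, all its units are assigned to these medoids. The Cauchy–Schwarz inequality then gives
$$\sum_m|C_m|^2\succsim(\nu\ell^d)^2(u/\ell)^d\ge L^2u^d.$$

Suppose instead that the lattice contains no medoid. Adding a lattice unit to the underlying stable set lowers the cost by at least $H^z$, so $\lambda\ge H^z/2$. If that set had two medoids, deleting one would increase each distance by at most the diameter of the non-lattice part. The resulting increase in cost is $o(H^z)$ as $H\to\infty$, which contradicts stability for large $H$. So there is one medoid, refinement does nothing, and $\sum_m|C_m|^2=n^2\ge L^2u^d$.

In both cases, Lemma SA.6(b) gives (7).

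**Step 3: Parameters.** Let $x=\varepsilon_0^{-\alpha}$ and $L=\varepsilon_0^{-2}$, and set
$$(\tau^\gamma,\sigma^\gamma)=\begin{cases}(1,\ 1/\varepsilon_0)&\text{if }z<\gamma,\\ (1/(x\varepsilon_0),\ x)&\text{if }z>\gamma.\end{cases}$$
Since $\alpha<1$, we have $\tau\ge1$, $\sigma^\gamma\ge x$ and $G\le2\varepsilon_0^{-2}$. Choose $J\sim\log(1/\varepsilon_0)$ large enough that $Gq^J\le1/2$. For small $\varepsilon_0$, both site sizes are at least one.

The two blocks together have $n\sim L/\varepsilon_0$ and $F(L)\sim L$. Because $F$ is nonincreasing, $\lambda^*$ lies between $L$ and $F(L)$. Theorem 1 therefore gives $\mathcal R^*\sim\varepsilon_0$.

If $\lambda\le\lambda_0$, then (6) gives $\mathcal R(M)\succsim x\varepsilon_0$. Otherwise, define $u$ by $\nu\sigma^zu^{d+z}=\lambda_0$. Applying (4) with $\varepsilon_0$ in place of $\varepsilon$ shows that $(\tau/\sigma)^{z-\gamma}=x^{1+2/\beta}$ in both cases. Hence
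$$u^d=x^2\big((2K)^zJ^{1+z}\big)^{-\beta}.$$
For small $\varepsilon_0$, we have $1\le u^d\le x^2\le\ell^d$. So (7) applies and gives $\mathcal R(M)\succsim x\varepsilon_0J^{-(1+z)\beta/2}$. ∎

### SA.2.3 Theorem 3

Let $z=\gamma$ and $d=2$. Take $x$ large and $L=x^{8+2\gamma}$. Choose $J\sim\log x$ large enough that $\lceil xL\rceil q^J\le1/2$. Use the towns with $\tau=1$ and the villages with $\sigma^\gamma=x$.

By (6), and by (7) with $u=x$, we have $\mathcal R(M)\succsim xL/n$ whenever $\lambda\le\lambda_0$ or $\lambda\ge\lambda_1=Lx^{2+\gamma}$. A third block handles the remaining values of $\lambda$.

**Step 1: Rings.** Define $R$ and $\mu'$ by
$$R^\gamma=\frac{\lambda_0}{2J},\qquad\mu'=\lambda_1\Big(\frac{KJ}{R}\Big)^\gamma\sim x^{3+\gamma}J^{2+2\gamma}.$$
A ring consists of $J$ sites of size $\mu'$, equally spaced on a circle of radius $R$, together with a hamlet of $J$ units. The hamlet has one unit on the segment from the center to each site, at distance $1/2$ from the center. Take $\lceil xL/J\rceil$ separate rings. Then $n\sim xL\mu'$.

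Let $\lambda_0<\lambda<\lambda_1$. Every unit has $r_i\le\lambda_1^{1/\gamma}$, so by Lemma SA.3(a) its medoid is in its own piece. A unit in a ring site has $r_i\le R/(KJ)$, so its medoid is within $R/J$ and hence in its own site.

A medoid in a hamlet would therefore serve only that hamlet. Deleting it would raise the cost by at most $JR^\gamma=\lambda_0/2<\lambda/2$, contradicting stability. So no hamlet contains a medoid. Each hamlet unit is then assigned to a medoid in the site on its own segment, and each hamlet meets $J$ clusters. Lemma SA.6(a) with $\tau=1$ gives $\mathcal R(M)\succsim xL/n$.

**Step 2: Minimax risk.** Units in ring sites have $r_i(\gamma,L)\sim(L/\mu')^{1/\gamma}$. They contribute $\precsim x(\mu')^2\precsim L$ to $F(L)$. Hamlet units have $r_i(\gamma,L)\ge R/2$ and contribute $\precsim xLR^{-\gamma}\sim x^2J^{2+\gamma}\precsim L$. The other two blocks contribute $\sim L$. As before, $\lambda^*\sim L$, so
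$$\mathcal R^*\sim L/n\sim x^{-(4+\gamma)}J^{-(2+2\gamma)}.$$
This tends to zero and exceeds $x^{-(5+\gamma)}$ for large $x$. For every $\lambda$, we conclude that $\mathcal R(M)\succsim x\mathcal R^*\ge(\mathcal R^*)^{1-1/(5+\gamma)}$. ∎

### SA.2.4 Lemma SA.1

The cases $|M|=1$ and $M=\mathcal N$ are immediate. Otherwise, fix $m\in M$ and $o\notin M$. Since $\min\{w,v'\}-\min\{w,v\}\le v'-v$ for $v'\ge v$, deleting $m$ costs no more after $o$ has been added than before. Thus the change in cost from the swap, which is nonnegative, is at most the loss from deleting $m$ minus the gain from adding $o$. Every such gain is therefore at most every such loss. Take $\lambda$ to be the smallest loss, which is positive. ∎

### SA.2.5 Lemma SA.2

(a) Choose a maximal subset of the given set with pairwise distances at least $s$. It has at most $A(R/s)^d$ elements. The open balls of radius $s$ about these elements cover the set, and by (1) each contains at most $\lambda s^{-z}$ units.

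(b) The units of $S$ with $2^ls\le r_j<2^{l+1}s$ lie in $\mathcal N(o,2^{l+1}K's)$. By (a), there are at most $A(2K')^d\lambda(2^ls)^{-z}$ of them. Sum over $l\ge0$. ∎

### SA.2.6 Lemma SA.3

**Step 1: Covering.** Let $M$ be stable, and suppose $u=\rho(i,M)>2r_i$. Adding $i$ lowers the cost of each unit in $\mathcal N(i,r_i)$ by at least $(u-r_i)^z-r_i^z$. By (1) and stability, $(u/r_i-1)^z-1\le2$, so $u\le Kr_i$. Refinement only decreases $\rho(i,M)$. This proves (a).

**Step 2: Separation.** Let $M$ be stable, and suppose $\Delta_m<r_m$. Put $b=\min\{z,1\}$. For $R\ge\Delta_m$ and $0\le u\le R$,
$$(u+\Delta_m)^z-u^z\precsim R^z(\Delta_m/R)^b.$$
This follows from subadditivity if $z\le1$ and from the mean value theorem if $z>1$.

Deleting $m$ affects only $C_m$, where each distance rises by at most $\Delta_m$. By (1), at most $\lambda r_m^{-z}$ units have $\rho(j,m)<r_m$. Units of $C_m$ with $2^lr_m\le\rho(j,m)<2^{l+1}r_m$ have $r_j\ge2^lr_m/K$ by Step 1. By Lemma SA.2(b), they number $\precsim\lambda(2^lr_m)^{-z}$. Stability now gives
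$$\frac\lambda2\precsim\lambda\sum_{l\ge0}\Big(\frac{\Delta_m}{2^lr_m}\Big)^b\precsim\lambda\Big(\frac{\Delta_m}{r_m}\Big)^b.$$
Hence $\Delta_m\ge c\,r_m$ for all $m\in M$, for a constant $c>0$ that we may take to be at most $1/3$.

**Step 3: Refinement.** List the original medoids first and the added ones in order of insertion. We show by induction that each medoid $m$ is at distance at least $c\,r_m$ from all earlier ones. Step 2 covers the original medoids.

Suppose $i$ is inserted when its nearest medoid is $m$. Let $u=\rho(i,m)$, and let $m'$ be the medoid nearest to $m$ at that time, so $\Delta=\rho(m,m')<u/2$. The later of $m$ and $m'$ has radius at most $\Delta/c$ and lies within $u+\Delta$ of $i$. By (1),
$$r_i\le\frac\Delta c+u+\Delta\le\Big(\frac1{2c}+\frac32\Big)u\le\frac uc.$$
This completes the induction. If two final medoids are at distance $u$, the later has radius at most $u/c$. By (1), both have radius at most $(1+1/c)u$. This proves (b). ∎

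### SA.2.7 Lemma SA.4

The bound is trivial if $|M|=1$, so assume $|M|\ge2$.

**Step 1: Overlap.** Write $m\to m'$ if some $i\in C_m$ and $j\in C_{m'}$ satisfy $\rho(i,j)\le\Delta_m/4$. Suppose this holds with $m'\ne m$. Then $\rho(j,m')\le\rho(j,m)\le(\kappa+1/4)\Delta_m$, so
$$\Delta_{m'}\le\rho(m,m')\le(2\kappa+1/2)\Delta_m.$$
Also $\Delta_m\le\rho(m,i)+\rho(i,m')\le2\rho(i,m')$, so
$$\kappa\Delta_{m'}\ge\rho(j,m')\ge\Delta_m/4.$$
Thus $\Delta_m$, $\Delta_{m'}$ and $\rho(m,m')$ are within constant factors of each other. By Assumption 1, the relation $\to$ has bounded in-degree and out-degree. In particular, $\phi_i\precsim1$ and $\pi_{ti}\succsim1$.

**Step 2: Bias.** Let $\tilde Y_i$ be the outcome of $i$ with all treatments outside $\mathcal N(i,h_i)$ set to zero. Then $|Y_i-\tilde Y_i|\le\min\{1,h_i^{-\gamma}\}$ for every assignment. Let $\bar b$ be the average of these bounds, and define
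$$\check\mu_t=\frac1n\sum_i\frac{T_{ti}Y_i}{\pi_{ti}},\qquad\tilde\mu_t=\frac1n\sum_i\frac{T_{ti}\tilde Y_i}{\pi_{ti}}.$$
By Step 1, $|\check\mu_t-\tilde\mu_t|\precsim\bar b$. Given $T_{ti}=1$, the treatments in $\mathcal N(i,h_i)$ are i.i.d. Bernoulli$(p_t)$. So $\mathbf E[\tilde\mu_t]=n^{-1}\sum_i\mathbf E^*_{p_t}[\tilde Y_i]$, which is within $\bar b$ of $n^{-1}\sum_i\mathbf E^*_{p_t}[Y_i]$.

**Step 3: Variance.** The sum $\sum_{i\in C_m}T_{ti}\tilde Y_i/\pi_{ti}$ is $\precsim|C_m|$. It depends only on the labels and treatments of clusters $m'$ with $m\to m'$. By Step 1, it is independent of all but boundedly many of the other cluster sums. Using $2|C_m||C_{m'}|\le|C_m|^2+|C_{m'}|^2$, we obtain $\mathrm{Var}(\tilde\mu_t)\precsim n^{-2}\sum_m|C_m|^2$.

Finally, let $w_t=n^{-1}\sum_iT_{ti}/\pi_{ti}$. Since $\check\mu_t=w_t\hat\mu_t$ and $\hat\mu_t\in[0,1]$, we have $|\hat\mu_t-\check\mu_t|\le|w_t-1|$. The variable $w_t$ has mean one and obeys the same variance bound. Combining these bounds proves the lemma. ∎

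### SA.2.8 Lemma SA.5

**Step 1: Blocks.** Scan the units in increasing order of $s_i$. Select $f$ if $\mathcal N(f,s_f)$ is disjoint from the corresponding balls of all units selected earlier. By (1), we can choose $Q_f\subseteq\mathcal N(f,s_f)$ with
$$|Q_f|=\lceil\lambda^*s_f^{-\gamma}\rceil\le2\lambda^*s_f^{-\gamma}.$$

Every unit $i$ can be charged to a selected $f$ with $s_f\le s_i$ and $\rho(i,f)\le2s_i$. By Lemma SA.2(b), the number of units charged to $f$ is $\precsim\lambda^*s_f^{-\gamma}$. Hence $\lambda^*=\sum_is_i^{-\gamma}\precsim\lambda^*\sum_fs_f^{-2\gamma}$. It follows that
$$S=\Big(\sum_f|Q_f|^2\Big)^{1/2}\succsim\lambda^*.$$
Put $\delta_f=c|Q_f|/S$. For a small enough constant $c\le1/\pi$, we have $\delta_f\le\min\{1,s_f^{-\gamma}\}$. Also $\sum_f\delta_f^2=c^2$.

**Step 2: Two priors.** Draw $U_f$ independently from the density $g(u)=\cos^2(\pi u/2)$ on $[-1,1]$. For $\omega\in\{0,1\}$, set
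$$Y_i(\mathbf a)=\tfrac12+\tfrac14(U_f+\omega\delta_fa_f)\quad\text{for }i\in Q_f,$$
and set all other outcomes to zero. These outcomes belong to $\mathcal Y$, because $\rho(i,f)\le s_f$ and $\delta_f\le s_f^{-\gamma}$. The estimand equals $\omega(p_1-p_0)cS/(4n)$ for every draw.

Shifting $g$ by $\delta$ gives squared Hellinger distance at most $\delta^2\int((\sqrt g)')^2=\pi^2\delta^2/4$. Condition on all the randomness of the design. Squared Hellinger distance is subadditive over independent coordinates, so the two laws of the outcomes are within $\pi c/2\le1/2$ in total variation. The same bound then holds unconditionally. Le Cam's two-point inequality gives a risk of order at least $S/n\succsim\varepsilon$, for any design and estimator. ∎

### SA.2.9 Lemma SA.6

(a) Compare the outcomes $Y\equiv0$ with the outcomes $Y_i(\mathbf a)=\tau^{-\gamma}\prod_{j\in S_g}a_j$ for $i\in S_g$, and zero elsewhere. Both belong to $\mathcal Y$, and their estimands differ by $n^{-1}\tau^{-\gamma}\sum_g|S_g|$. With probability at least $1-Gq^J\ge1/2$, no $S_g$ is fully treated and the two data sets coincide. On that event, any estimator misses one of the two estimands by at least half their difference.

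(b) Let $Y_i(\mathbf a)=a_iB_{m(i)}$, where the $B_m$ are i.i.d. Bernoulli$(1/2)$. Then $\theta^*=n^{-1}\sum_m|C_m|B_m$, and the data reveal nothing about $B_m$ in control clusters. The Bayes mean squared error is therefore $(1-q)\sum_m|C_m|^2/(4n^2)$. ∎
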